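# The auction game with diffusive order flow never has a unique Nash equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparisons between auction designs rely on the value of a bang-bang game between a buyer and a seller, and uniqueness in this game is an open problem. We study two-player games where each player controls the drift of a Brownian state along a fixed direction and maximises a smooth terminal gain. Suppose that some region is bordered by a regular switching point of each player, at which his action matters to the other. We prove that there is then a continuum of pure Nash equilibria, for every horizon and initial state. From a state in this region and for short horizons, the set of equilibrium gains has non-empty interior. For non-degenerate Lipschitz gains and short horizons, uniqueness holds if and only if at most one player switches. In particular, the *ad-hoc* auction with Brownian order flow has infinitely many equilibria for all parameter values. With Poisson order flow, uniqueness fails for suitable large equal targets when the maximal intensity exceeds twice the minimal one.

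## 1 Introduction

### 1.1 Existing results: equilibrium values of auction games

Jusselin et al. (2021) model a call auction as a game where a buyer and a seller choose the rates of their market orders in a bounded interval. Derchu et al. (2020) add trading targets and make this game the last phase of their *ad-hoc* electronic auction design (AHEAD). In both works, the equilibrium costs are used to compare market mechanisms.

Optimal rates in such games jump from one end of the interval to the other. Existence of equilibria with these discontinuous controls goes back to Mannucci (2004) and Hamadène and Mu (2014) for Brownian dynamics, and to Jusselin et al. (2021) for counting processes. Both auction papers leave uniqueness open. Derchu et al. (2020, Remark 3.2) report numerical evidence in its favour.

There are also theoretical reasons to expect uniqueness. The horizon is finite, and the instantaneous game has a single equilibrium for almost every value of the gradients. Actions are seen only through noise, so the threats of Buckdahn et al. (2004), which react to the opponent's control, are unavailable. Finally, Iijima and Kasahara (2016) show that Brownian noise yields uniqueness in finite horizon games with convex adjustment costs.

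### 1.2 Rewards that survive the deadline

We show that with Brownian noise and bang-bang controls this expectation is false on an open set of games, however weak the interaction. Here is the heuristic reason.

Consider a band of width $\eta$ around the surface where Player $a$ switches. The state spends a time of order $\eta$ in it, so dictating his action there changes the gain of Player $b$ by an amount of order $\eta$. To make Player $a$ indifferent in the band, his continuation value needs an extra volatility of order $\eta$ during that time. This moves the value by only $\eta^{3/2}$.

Hence a freedom of size $\delta$ in the gain of one player creates a freedom of size $\delta^{2/3}$ in the gain of the other. If both players switch, the loop closes with an exponent smaller than one, and a non-trivial set of values can grow out of a single terminal point.

We build on the self-generation method of Abreu et al. (1990) and on the transfers along tangent directions of Fudenberg et al. (1994) and Sannikov (2007), all developed for infinite horizons. Kamada and Kandori (2020) showed that cooperation can survive a deadline when its cost is of higher order than its benefit, in games with observed actions chosen from a continuum. Here actions are hidden, and the gap between the two orders comes from the time spent by the Brownian path near two switching surfaces, which may be far apart.

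### 1.3 Contribution

Our main result, Theorem 3.1, gives an open condition on the terminal gains under which there is a continuum of equilibria. These are pure, use no external randomisation and are optimal at every date. Theorem 3.2 is a converse. Together they decide uniqueness for non-degenerate Lipschitz gains and short horizons.

The diffusive version of the AHEAD auction satisfies the condition for all parameters. Multiplicity of strategies holds for every horizon. We prove that the values themselves fill a two-dimensional set in three situations:

- for short horizons, from states between the two switching surfaces (Theorem 3.1);
- for every horizon and state, in a class of one-dimensional games (Proposition 3.1);
- for every horizon and every state off the switching lines, in a deep-market auction with large targets (Theorem 4.1). There the indeterminacy is of the same order as the whole range of feasible costs.

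These results concern Brownian order flow, and we prove no limit theorem linking them to the Poisson model. For the latter, a separate argument disproves uniqueness for certain equal targets (Theorem 4.2).

Section 2 sets up the games, Section 3 states the general results and Section 4 applies them to auctions. The Appendix contains the longer proofs.

## 2 Model

### 2.1 Framework

Let $T>0$ and let $X$ be the canonical process on $C([0,T],\mathbb R^d)$, with its completed filtration. Under $\mathbb P$, it is a Brownian motion started at $x$. We write $i$ for one of the players $a,b$ and $j$ for the other. We fix non-zero vectors $e_a,e_b\in\mathbb R^d$ and set $\partial_i=e_i\cdot\nabla$.

A control is a predictable process with values in $[-1,1]$. A pair $\alpha=(\alpha^a,\alpha^b)$ defines, by Girsanov's theorem, a measure $\mathbb P^\alpha\sim\mathbb P$ under which
$$dX_t=(\alpha^a_te_a+\alpha^b_te_b)\,dt+dW^\alpha_t,$$
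where $W^\alpha$ is a Brownian motion. Player $i$ maximises $J^i(\alpha)=\mathbb E^\alpha[g^i(X_T)]$. The functions $g^i$ are smooth, and each of their derivatives of order at least two is bounded. For $d=1$ this is a game of the type studied by Hamadène and Mu (2014).

### 2.2 The market takers and their objectives

In the auction of Derchu et al. (2020), Player $a$ buys and Player $b$ sells during a period of length $h$. The volume $N^i$ starts from a committed amount $N^i_+$ and grows at a controlled rate $\lambda^i\in[\lambda_-,\lambda_+]$, where $0<\lambda_-<\lambda_+$. Player $i$ minimises the expectation of
$$qh\,(N^i_h-\bar N^i)^2+\frac{N^i_h(N^i_h-N^j_h)}{K}.\tag{1}$$
Here $\bar N^i$ is his remaining target, $q\geq0$ is the penalty parameter and $K>0$ is the slope of the market maker's supply.

With *Poisson order flow*, $N^i$ is a counting process with intensity $\lambda^i$. With *diffusive order flow*, $dN^i_t=\lambda^i_tdt+\varsigma\,dW^i_t$ for independent Brownian motions and some $\varsigma>0$.

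The diffusive auction fits Section 2.1 with $d=2$, $T=h$, $g^i$ equal to minus the cost (1), and
$$\varsigma X^i_t=N^i_t+\tfrac{\lambda_++\lambda_-}{2}(h-t),\qquad e_a=(m,0),\quad e_b=(0,m),\quad m=\tfrac{\lambda_+-\lambda_-}{2\varsigma}.$$

## 3 Multiplicity of Nash equilibria

### 3.1 Open-loop Nash equilibrium

We use the same notion of equilibrium as the auction papers.

**Definition 3.1.** A pair $\alpha$ is an open-loop Nash equilibrium if neither player can increase $J^i$ by changing his own control. Controls are identified when they agree $dt\otimes\mathbb P$-almost everywhere. We denote by $\mathcal V(T,x)\subset\mathbb R^2$ the set of equilibrium gains.

See Feinstein et al. (2022) for the general theory of such sets of values.

Let $\Gamma_i=\{\partial_ig^i=0\}$ be the set where Player $i$ switches at the deadline. A *cell* is a connected component of $\mathbb R^d\setminus(\Gamma_a\cup\Gamma_b)$.

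**Definition 3.2.** A point $p\in\Gamma_i$ is an *influential switching point* of Player $i$ if
$$\nabla\partial_ig^i(p)\neq0,\qquad \partial_jg^j(p)\neq0,\qquad \partial_ig^j(p)\neq0.$$

Thus the switch is regular, the other player is not switching there, and he cares about what Player $i$ does.

### 3.2 Both players switch

**Assumption 1.** Some cell $\mathcal C$ has on its boundary an influential switching point $p_a$ of Player $a$ and an influential switching point $p_b$ of Player $b$.

**Theorem 3.1.** *Let Assumption 1 hold.*

*(i) For every $T>0$ and $x\in\mathbb R^d$, there is a continuum of open-loop Nash equilibria, under which $X$ has pairwise distinct laws.*

*(ii) For every $x\in\mathcal C$, there is $s_0>0$ such that $\mathcal V(T,x)$ has non-empty interior for all $0<T\le s_0$.*

*Proof.* See Appendix B. ∎

**Remark 3.1.** Assumption 1 amounts to the existence of an arc along which $\partial_ag^a$ and $\partial_bg^b$ each have a single simple zero, both influential. It is therefore stable under perturbations that are small in $C^2$ near this arc. No symmetry is needed, and $\Gamma_a$ and $\Gamma_b$ need not meet.

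In dimension one the restriction on the horizon can be removed.

**Proposition 3.1.** *Let $d=1$. Suppose that $(g^a)'$ and $(g^b)'$ have finite non-zero limits at $\pm\infty$ and exactly one zero each, and that these zeros are simple and distinct. Then $\mathcal V(T,x)$ has non-empty interior for all $T>0$ and $x\in\mathbb R$.*

*Proof.* See Appendix C.1. ∎

### 3.3 At most one player switches

**Theorem 3.2.** *Suppose that $\nabla g^a$ and $\nabla g^b$ are bounded, that $\inf|\partial_ag^a|>0$ and that $\inf(|\partial_bg^b|+|\nabla\partial_bg^b|)>0$. Then for $T$ small enough the open-loop Nash equilibrium is unique, for every $x$.*

*Proof.* See Appendix C.2. ∎

We call the gains *non-degenerate* if $\inf(|\partial_ig^i|+|\nabla\partial_ig^i|)>0$ for both players and $0$ is a regular value of each of the maps
$$(\partial_ag^a,\partial_bg^b),\qquad(\partial_ag^a,\partial_ag^b),\qquad(\partial_bg^b,\partial_bg^a).$$

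**Corollary 3.1.** *For non-degenerate Lipschitz gains and $T$ small enough, the open-loop Nash equilibrium is unique if and only if $\Gamma_a$ or $\Gamma_b$ is empty.*

*Proof.* If $\inf|\partial_ig^i|=0$, non-degeneracy and the bound on the Hessian of $\partial_ig^i$ produce a zero. So $\Gamma_i=\emptyset$ implies $\inf|\partial_ig^i|>0$, and Theorem 3.2 applies.

Suppose now that both hypersurfaces are non-empty. The zero sets of the three maps are closed submanifolds of codimension two, so some path joins $\Gamma_a$ to $\Gamma_b$ and avoids them. Take its first point on $\Gamma_b$ and its last earlier point on $\Gamma_a$. These two points satisfy Assumption 1. ∎

## 4 Consequences for *ad-hoc* auctions

### 4.1 Diffusive order flow

Set $Q=1+qhK$.

**Corollary 4.1.** *For all values of the parameters, targets and committed volumes, the auction with diffusive order flow has a continuum of open-loop Nash equilibria. At every state $x\notin\Gamma_a\cup\Gamma_b$, the set of equilibrium continuation costs has non-empty interior once the remaining time is small enough.*

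*Proof.* In terms of final volumes, $\Gamma_i$ is the line $2Qn^i-n^j=2(Q-1)\bar N^i$. The two lines cross at one point, so each of the four cells is bordered by a ray of each line. Moreover $\partial_ig^j$ is proportional to $n^j$, which vanishes at only one point of $\Gamma_i$. Every cell thus satisfies Assumption 1. ∎

The equilibria we construct depend on the past order flow through a two-dimensional statistic. A numerical scheme that looks for value functions of time and current volumes does not search among them.

### 4.2 Size of the indeterminacy in a deep market

The sets built for Theorem 3.1 are very small. We now show that the effect can be of leading order.

Take equal targets $\bar N^i=K\bar n$ and write $N^i_h=\bar N^i+y_i$. As $K\to\infty$, the cost (1) tends to $qh\,y_i^2+\bar n(y_i-y_j)$. For $q>0$, a translation of the state and an affine change of the gains give
$$g^a(x)=Ax_b-x_a^2,\qquad g^b(x)=Ax_a-x_b^2,\qquad A=\frac{\bar n}{qh\varsigma}.\tag{2}$$
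In this game $\bar\alpha^i=-\operatorname{sgn}X^i$ is an equilibrium, in which each investor ignores the other. As $A\to\infty$, all feasible gains lie in a square of side $2mTA+O(1)$.

**Theorem 4.1.** *Consider (2) with $e_a=(m,0)$ and $e_b=(0,m)$. Fix $T>0$ and $x$ with $x_ax_b\neq0$. There is $c_0>0$ such that, for all large $A$, the set $\mathcal V(T,x)$ contains a disc of radius $c_0A$. If $x_a,x_b>0$, every point of this disc gives both investors at least $c_0A$ more than $\bar\alpha$.*

*Proof.* See Appendix D. ∎

Tacit collusion is therefore possible within a single auction of this type. A comparison of designs based on its equilibrium costs has to say which equilibrium is selected.

### 4.3 Poisson order flow

We finally turn to the exact sub-game of Derchu et al. (2020).

**Theorem 4.2.** *Let $q,h,K>0$ and $\lambda_+>2\lambda_-$. There are an interval $\mathcal J$ of positive length and constants $n_0,c_0>0$ with the following property. Suppose that $\bar N^a=\bar N^b=\bar N$ and that some integer $n\geq n_0$ satisfies*
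$$\ell:=(2Q-1)n+Q-2(Q-1)\bar N\in\mathcal J.$$
*Then the Poisson auction started from any volumes $N^a_+,N^b_+\le n$ has two distinct Markov equilibria. At the state $(n,n)$ and at some date, their continuation costs differ by at least $c_0\sqrt n$.*

*Proof.* See Appendix E. ∎

So the uniqueness suggested by the numerical experiments does not hold in general. This proof uses the equality of the targets. We do not claim that the conclusion survives when they are perturbed separately.

## Appendix A. Preliminary results

Functions are written in terms of the remaining time $s=T-t$, and
$$\mathcal L^\alpha=-\partial_s+\tfrac12\Delta+\alpha^a\partial_a+\alpha^b\partial_b.$$
The positive constants $c,C$ may change from line to line.

We use the local $W^{1,2}_p$ estimates for the heat equation with bounded drift, which hold up to $s=0$ for smooth initial data, and the resulting Hölder bounds on gradients (Ladyzhenskaya et al., 1968). We also use Itô's formula for $W^{1,2}_p$ functions with $p$ large (Krylov, 1980).

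### A.1 Verification and Markov equilibria

**Lemma A.1.** *A pair $\alpha$ is an equilibrium if and only if there are processes $Y^i=Y^i_0+\int Z^i\cdot dW^\alpha$, $i=a,b$, such that $|Y^i|\le C(1+|X|^2)$, $Y^i_T=g^i(X_T)$ and*
$$\alpha^i\,e_i\cdot Z^i=|e_i\cdot Z^i|\qquad dt\otimes\mathbb P\text{-a.e.}\tag{3}$$
*In that case $Y^i_t$ is the best conditional gain of Player $i$ against $\alpha^j$ at time $t$.*

*Proof.* If Player $i$ uses a control $\tilde\alpha$, the drift of $Y^i$ is $(\tilde\alpha-\alpha^i)\,e_i\cdot Z^i$. By (3) and the growth bound, $Y^i$ is then a supermartingale, and it is a martingale for $\tilde\alpha=\alpha^i$.

Conversely, represent the martingale $Y^i_t=\mathbb E^\alpha_t[g^i(X_T)]$ as a stochastic integral. If (3) fails, the deviation $\operatorname{sgn}(e_i\cdot Z^i)$ is strictly profitable, since all the measures are equivalent. ∎

**Lemma A.2.** *(i) There are functions $V^i\in W^{1,2}_{p,\mathrm{loc}}$ for all $p<\infty$, with at most quadratic growth, and Borel feedbacks $\bar\alpha^i$ with values in $[-1,1]$, such that*
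$$\mathcal L^{\bar\alpha}V^i=0,\qquad V^i(0,\cdot)=g^i,\qquad\bar\alpha^i\phi_i=|\phi_i|,\quad\text{where }\phi_i:=\partial_iV^i.$$

*(ii) Let $O$ be a bounded open set with $\partial_jg^j\ne0$ on $\bar O$. For $s_*$ small, $\phi_i\in W^{1,2}_p((0,s_*)\times O)$, the gradient $\nabla\phi_i$ is continuous up to $s=0$, and $\mathcal L^\alpha\phi_i$ is bounded there.*

*(iii) If the gains are Lipschitz, $\nabla V^i$ is bounded and uniformly Hölder continuous. If also $\inf|\partial_jg^j|>0$, then (ii) holds uniformly over unit balls $O$.*

*Proof.* For each feedback $\alpha$, the linear equation has a unique solution $V_\alpha$ of quadratic growth, with local $W^{1,2}_p$ bounds independent of $\alpha$. Hence $\alpha\mapsto\nabla V_\alpha$ is continuous from the weak-\* topology to locally uniform convergence. The set of feedbacks $\tilde\alpha$ with $\tilde\alpha^i\partial_iV^i_\alpha=|\partial_iV^i_\alpha|$ is non-empty and convex, and it has closed graph in $\alpha$. The Kakutani–Fan–Glicksberg theorem gives (i).

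Near $\bar O$ and for small $s$, the action $\bar\alpha^j$ is locally constant. Differentiating the equation for $V^i$ gives
$$\partial_s\phi_i-\tfrac12\Delta\phi_i=\partial_i|\phi_i|+\bar\alpha^j\partial_j\phi_i\in L^p.$$
So $\phi_i\in W^{1,2}_p$, its gradient is continuous, and the right-hand side is bounded. This is (ii).

For (iii), apply the same estimates to $V^i-g^i(y)$ on balls centred at an arbitrary point $y$. ∎

By Lemma A.1, $\bar\alpha$ is an equilibrium. It is our reference equilibrium below.

### A.2 Steering the continuation gains

Let $\tau\le T$ be a stopping time with $\tau\geq t_1$. Let $H^i$ and $P^i\neq0$ be given Itô processes on $[t_1,\tau)$ with locally bounded coefficients. We look for continuation gains of the form
$$Y^i=H^i+P^i\theta_i,\qquad\theta=(\theta_a,\theta_b)\text{ in the closed unit disc.}$$

We are given a predictable set $I_t\subset\{a,b\}$ of *steered* players. It may contain both players only if $e_a\perp e_b$. A player who is not steered uses $\bar\alpha^i$. A steered player has a predictable *desired action* $\alpha^{i\circ}(\theta)\in[-1,1]$, uniformly Lipschitz in $\theta$.

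Fix $\delta\in(0,1/4)$ and a smooth function $k:[-1,1]\to[0,1]$ with $k=0$ on $[-1,1-\delta]$ and $k(1)=1$. The function
$$\tilde k(v)=\frac{k(v)-(1+v)/2}{1-v^2}$$
is smooth on $[-1,1]$. Let $\zeta_i^\pm$ be the scalar product of $e_i$ with the volatility of $H^i\pm P^i$. For $i\in I_t$, set
$$\gamma_i=\frac{\tilde k(\theta_i)\zeta_i^++\tilde k(-\theta_i)\zeta_i^-}{P^i|e_i|^2}.\tag{4}$$

The action of a steered player is $\operatorname{sgn}\zeta_i^\pm$ if $\pm\theta_i\geq1-\delta$, and $\alpha^{i\circ}$ if $|\theta_i|\le1-2\delta$. In between we take a convex combination with weights affine in $\theta_i$. Note that
$$|\theta|=1\ \text{ and }\ \alpha^i\neq\alpha^{i\circ}\quad\Longrightarrow\quad|\theta_j|\le2\sqrt\delta.\tag{5}$$

With $(\mathbf u_a,\mathbf u_b)$ the canonical basis of $\mathbb R^2$, consider
$$d\theta=\mu\,dt+\sum_{i\in I_t}\gamma_i\,(\mathbf u_i-\theta_i\theta)\;e_i\cdot dW^\alpha.\tag{6}$$
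Here $dW^\alpha$ stands for $dX-(\alpha^ae_a+\alpha^be_b)dt$. The drift $\mu$ is the one for which Itô's formula gives $dY^i=Z^i\cdot dW^\alpha$, with no $dt$ term.

**Lemma A.3.** *Assume the following.*

*(S1) The processes $H^i-V^i(T-t,X_t)$ and $P^i$ are bounded and tend to $0$ as $t\uparrow\tau$.*

*(S2) For $i\notin I_t$ and $|\theta|\le1$, we have $|e_i\cdot Z^i-\phi_i|<|\phi_i|$.*

*(S3) For $|\theta|=1$, we have $2\theta\cdot\mu+\sum_{i\in I_t}\gamma_i^2|e_i|^2\le0$.*

*Then, from any $\mathcal F_{t_1}$-measurable point of the disc, (6) has an adapted solution on $[t_1,\tau)$ which stays in the disc. After $\tau$, set $\alpha=\bar\alpha$ and $Y=V(T-t,X_t)$. The conditions of Lemma A.1 then hold on $[t_1,T]$.*

*Proof.* Under $\mathbb P$, equation (6) is driven by the Brownian motion $X$. Its coefficients are predictable, and they are bounded and Lipschitz in $\theta$, locally before $\tau$. Extend them outside the disc by radial projection. There is then a strong solution.

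We have $\theta\cdot(\mathbf u_i-\theta_i\theta)=\theta_i(1-|\theta|^2)$, so the noise is tangent to the circle. Outside the disc, $|\theta|^2$ therefore has no martingale part, and by (S3) it is non-increasing. Hence $\theta$ never leaves the disc.

For $i\in I_t$, formula (4) gives
$$e_i\cdot Z^i=\tfrac{1+\theta_i}2\zeta_i^++\tfrac{1-\theta_i}2\zeta_i^-+P^i\gamma_i(1-\theta_i^2)|e_i|^2=k(\theta_i)\zeta_i^++k(-\theta_i)\zeta_i^-.$$
This vanishes for $|\theta_i|\le1-\delta$. Otherwise it is zero or has the sign of $\alpha^i$. So (3) holds for steered players, and (S2) gives it for the others.

By (S1), $Y$ is continuous at $\tau$ and has quadratic growth. Dominated convergence extends its martingale property across $\tau$, and $Y_T=g(X_T)$. ∎

## Appendix B. Proof of Theorem 3.1

**Step 1: Geometry.** Replacing $e_i$ by $-e_i$ if necessary, assume $\partial_ig^j(p_i)>0$ for both players. Near $p_i$ the set $\Gamma_i$ is a hypersurface with one side in $\mathcal C$. So there is a smooth embedded arc, parametrised by $u\in[-2,2]$, such that:

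- it crosses $\Gamma_a$ transversally at $p_a$ for $u=-1$, and $\Gamma_b$ transversally at $p_b$ for $u=1$;
- it meets $\Gamma_a\cup\Gamma_b$ nowhere else;
- it passes through any prescribed point of $\mathcal C$.

Take coordinates $(u,z)$ on a tubular neighbourhood of the arc, with $z\in\mathbb R^{d-1}$ and $|z|\le1$. Set
$$f=|z|^2+\big((|u|-1)^+\big)^4,\qquad G=\{f<1\},\qquad\beta=\frac1{1-f},$$
$$G_a=G\cap\{|u+1|<\tfrac14\},\qquad G_b=G\cap\{|u-1|<\tfrac14\}.$$
Choose the parametrisation and a thin enough tube so that $G_i$ is a small neighbourhood of $p_i$. By Lemma A.2, for small $s$,
$$|\phi_i|\geq c\ \text{ on }G\setminus G_i,\qquad|\nabla\phi_i|\geq c\ \text{ and }\ \partial_iV^j\geq c\ \text{ on }G_i.\tag{7}$$

Let $\chi_a,\chi_b$ be smooth cut-off functions of $u$, equal to one on $G_a,G_b$ and supported in $\{u<0\},\{u>0\}$ respectively. Lemma A.2(ii) applies to $\phi_i$ on the support of $\chi_i$.

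**Step 2: The size of the rewards.** We use weights in the style of Fursikov and Imanuvilov (1996):
$$w_a=\big(20+(u-1)^2\big)\beta,\qquad w_b=\big(20+(u+1)^2\big)\beta,\qquad r_i=e^{-w_i/s^2}.$$
The only critical point of $w_i$ is $p_j$, and it is a non-degenerate minimum. We have $|\nabla w_i|\le C\beta^2$ and $|\nabla^2w_i|\le C\beta^3$. Outside any neighbourhood of $p_j$ we have $|\nabla w_i|\geq c\beta^2$. Moreover
$$w_j+3\beta\le w_i\le1.3\,w_j\quad\text{on }G_i.\tag{8}$$

Put $M=\beta^2/s^2$. From now on $o(\cdot)$ refers to $s\to0$, uniformly in $x\in G$, $\theta$ and $\alpha$. Note that $M^nr_i^{\kappa}=o(1)$ for all $n,\kappa>0$. We choose a small $\varepsilon>0$ first, then $\delta$, and finally a bound $s_0$ on $s$.

Define the *bands*
$$\eta_i=s^{-2}r_j,\qquad B_i=\{(s,x):x\in G,\ |\phi_i|<\eta_i\}.$$
By (7), $B_i$ lies over $G_i$ for small $s$. In particular the two bands are disjoint.

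Let $\Psi$ and $\Xi$ be the $C^{1,1}$ functions vanishing at $0$ with
$$\Psi''=\mathbf 1_{(-1,1)},\quad\Psi'(0)=0,\qquad\Xi''=-3\,\mathbf 1_{(-1,0)}+\mathbf 1_{(0,1)},\quad\Xi'(-1)=1.$$
Thus $\Xi'(v)=-\operatorname{sgn}v$ for $|v|\geq1$. Define $\rho_i^\pm=e^{l_i^\pm}$ by
$$l_i^\pm=-\frac{w_i}{s^2}+\frac\varepsilon{s^2}\Big[\chi_i\,\eta_i\,\Psi\Big(\frac{\phi_i}{\eta_i}\Big)+\chi_j\,\eta_j\,\Xi\Big(\pm\frac{\phi_j}{\eta_j}\Big)\Big].$$

We apply Lemma A.3 with $T-t_1\le s_0$ and
$$H^i\pm P^i=(V^i\pm\rho_i^\pm)(T-t,X_t).$$
The time $\tau$ is the exit time from $G$ after $t_1$, capped at $T$. Player $i$ is steered exactly when $(T-t,X_t)\in B_i$.

The bracket in $l_i^\pm$ is bounded, so for small $\varepsilon$
$$\rho_i^\pm\le r_i\,e^{1/s^2}.\tag{9}$$
This tends to zero on $\partial G$ and at $s=0$, which gives (S1).

**Step 3: Estimates.** Let $\Theta$ be one of $\Psi,\Xi(\cdot),\Xi(-\,\cdot)$, and write $v=\phi/\eta$. Then, almost everywhere,
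$$\nabla[\eta\Theta(v)]=\Theta'\nabla\phi+(\Theta-v\Theta')\nabla\eta,$$
$$\mathcal L^\alpha[\eta\Theta(v)]=\Theta'\mathcal L^\alpha\phi+(\Theta-v\Theta')\mathcal L^\alpha\eta+\frac{\Theta''}{2\eta}\,|\nabla\phi-v\nabla\eta|^2.$$
The quantities $\Theta'$, $\Theta-v\Theta'$, $\nabla\phi$ and $\mathcal L^\alpha\phi$ are bounded. The function $\eta$ and its derivatives appearing here are smaller than any power of $1/M$. Hence $|\nabla l_i^\pm|\le CM$. Apart from the terms containing $\Theta''$, which live on the bands, $\mathcal L^\alpha l_i^\pm=O(M^{3/2})$.

Since $\mathcal L^\alpha e^l=e^l(\mathcal L^\alpha l+\frac12|\nabla l|^2)$, we get outside the bands
$$\frac{\mathcal L^\alpha\rho_i^\pm}{\rho_i^\pm}=\tfrac12|\nabla l_i^\pm|^2+o(M^2).\tag{10}$$
On $B_a$, with $\nu=\frac\varepsilon2|\nabla\phi_a|^2$, we get $\rho_i^\pm=r_i(1+o(1))$ for both $i$, and
$$\frac{\mathcal L^\alpha\rho_a^\pm}{\rho_a^\pm}=\frac{\nu+o(1)}{r_b},\qquad\frac{\mathcal L^\alpha\rho_b^\pm}{\rho_b^\pm}=\frac{\nu\,\Xi''(\pm\phi_a/\eta_a)+o(1)}{r_b}.\tag{11}$$

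The function $\Xi(v)-\Xi(-v)$ is bounded, and it is locally constant for $|v|>1$. So $\rho_i^+/\rho_i^-=1+o(1)$ everywhere, and $\nabla l_i^+-\nabla l_i^-=o(1)$ outside the bands.

We claim that outside the bands
$$|\nabla l_i^\pm|\geq c_\varepsilon M.\tag{12}$$
Take $i=b$. We have $-s^2\nabla l_b^\pm=\nabla w_b+O(\varepsilon)$, which proves (12) outside a fixed small neighbourhood of $p_a$. Inside it, and outside $B_a$,
$$-s^2\nabla l_b^\pm=\nabla w_b+\varepsilon S\nabla\phi_a+o(1),\qquad S=\operatorname{sgn}\phi_a.$$
If (12) failed for arbitrarily small $s$, compactness would give a point $y$ and a sign $S$ with
$$S\phi_a(0,y)\geq0,\qquad\nabla w_b(y)=-\varepsilon S\nabla\phi_a(0,y).$$
Write $\Sigma=\nabla^2w_b(p_a)$, which is positive definite, and $\xi=\nabla\phi_a(0,p_a)\ne0$. Then $y=p_a-\varepsilon S\Sigma^{-1}\xi+O(\varepsilon^2)$. Thus
$$S\phi_a(0,y)=-\varepsilon\,\xi\cdot\Sigma^{-1}\xi+O(\varepsilon^2)<0$$
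for small $\varepsilon$, a contradiction.

Finally, the definition of $\mu$ reads
$$P^i\mu_i=-\mathcal L^\alpha V^i-\tfrac{1+\theta_i}2\mathcal L^\alpha\rho_i^++\tfrac{1-\theta_i}2\mathcal L^\alpha\rho_i^-+O(P^iM|\gamma|).\tag{13}$$
The last term is the covariation of $P^i$ and $\theta_i$. In it, $\gamma$ is the coefficient (4) of the steered player, and $\gamma=0$ outside the bands.

**Step 4: Outside the bands.** Here $\alpha=\bar\alpha$, so $\mathcal L^\alpha V^i=0$. By (10) and (13),
$$\mu_i=-\tfrac12|\nabla l_i^+|^2\theta_i+o(M^2).$$
With (12), this gives (S3).

Next, $|e_i\cdot Z^i-\phi_i|\le CMr_ie^{1/s^2}$ by (9). On $G\setminus G_i$ this is $o(1)$, while $|\phi_i|\geq c$. On $G_i$ it is $o(\eta_i)$ by (8), while $|\phi_i|\geq\eta_i$. So (S2) holds.

**Step 5: Inside the bands.** By symmetry we treat $B_a$. The set $\{\phi_a=0\}$ is Lebesgue null there by (7). Put $S=\operatorname{sgn}\phi_a=\bar\alpha^a$ and $E=\partial_aV^b\geq c$, and choose the desired action
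$$\alpha^{a\circ}=S+\frac{2\nu}E(\theta_b-S).$$
For small $\varepsilon$ we have $2\nu<E$. So this action is a convex combination of $S$ and $\theta_b$.

As in Step 4, $|\zeta_a^\pm-\phi_a|=o(\eta_a)$, so $|\zeta_a^\pm|\le2\eta_a$. By (4) and (8),
$$|\gamma_a|\le C_\delta\frac{\eta_a}{r_a}\le C_\delta\,s^{-2}r_b^{-0.3}.$$
The key point is that this exponent is smaller than $1/2$. It gives
$$r_b\Big(\gamma_a^2+M|\gamma_a|+\frac{\eta_a}{r_a}\Big)=o(1).\tag{14}$$
In particular $|e_b\cdot Z^b-\phi_b|\le Cr_b(M+|\gamma_a|)=o(1)$. Since $|\phi_b|\geq c$ on $G_a$, (S2) holds.

We have $\mathcal L^\alpha V^a=(\alpha^a-S)\phi_a=O(\eta_a)$ and $\mathcal L^\alpha V^b=(\alpha^a-S)E$. Also $\Xi''(\pm\phi_a/\eta_a)=-1\pm2S$. Inserting (11) and (14) into (13) yields
$$r_b\mu_a=-\nu\theta_a+o(1),$$
$$r_b\mu_b=-E(\alpha^a-S)+\nu(\theta_b-2S)+o(1)=-\nu\theta_b-E(\alpha^a-\alpha^{a\circ})+o(1).$$
By (5), on the unit circle,
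$$r_b\big(2\theta\cdot\mu+\gamma_a^2|e_a|^2\big)\le-2\nu+8E\sqrt\delta+o(1).$$
Since $\nu\geq c\varepsilon$, this is negative when $\delta$ and then $s_0$ are small. So (S3) holds, and Lemma A.3 applies.

**Step 6: Conclusion.** For (ii), take the reference solution on $s\in[0,1]$ and let the arc pass through $x$. For $T\le s_0$, start at $t_1=0$ from any point of the disc. The equilibrium gains $Y_0$ fill an ellipse with positive semi-axes $P^a_0$ and $P^b_0$.

For (i), take the reference solution on $[0,T]$. Choose $0<s_1<\min(s_0,T)$ and play $\bar\alpha$ until $t_1=T-s_1$. If $X_{t_1}\notin G$, continue with $\bar\alpha$. Otherwise start the construction from
$$\theta_i=\frac{\rho_i^--\rho_i^+}{\rho_i^-+\rho_i^+}=o(1),$$
for which $Y_{t_1}=V(s_1,X_{t_1})$. By Lemma A.1 this is an equilibrium.

The function $\phi_a(s_1,\cdot)$ changes sign along the arc. So with positive probability $(s_1,X_{t_1})$ lies in the open set $B_a\setminus\{\phi_a=0\}$. On this event, for a positive time after $t_1$, we have $\alpha^b=\bar\alpha^b$ and $|\alpha^a|=|\alpha^{a\circ}|<1=|\bar\alpha^a|$.

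The law of $X$ therefore agrees with $\mathbb P^{\bar\alpha}$ up to $t_1$ and up to no later date. Different values of $s_1$ give different laws. ∎

## Appendix C. Other proofs of Section 3

### C.1 Proof of Proposition 3.1

We first show that there is $R>|x|$ such that $|\phi_i(s,y)|\geq c$ for $|y|\geq R$ and $s\le T$.

By Lemma A.2(iii), $\partial_yV$ is bounded and uniformly continuous. Suppose that at some time $s$ it has the same limits at $\pm\infty$ as $g'$. On a further time interval of fixed length, both $\phi_i$ then stay away from zero for large $|y|$, so the actions are constant there. On these half-lines $\partial_yV$ is a bounded solution of a heat equation with constant drift, and it keeps its limits. Finitely many steps cover $[0,T]$.

Assumption 1 holds for the interval between the two zeros. In Appendix B we may take for $G$ any bounded open interval containing both zeros. Choose it so that it contains $[-R-1,R+1]$, and choose $s_0<T$. For $|y|\le R+1$, the ellipse at $(s_0,y)$ contains a disc of fixed radius centred at $V(s_0,y)$.

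Let $\chi$ be smooth and positive on $(-R-1,R+1)$, equal to one on $[-R,R]$ and to $(R+1-|y|)^2$ near the end points. Then $\mathcal L^{\bar\alpha}\chi\geq-C\chi$. For $D_0\in\mathbb R^2$ and $t\le T-s_0$, set
$$D_t=D_0\,\chi(X_t)\exp\Big(-\int_0^t\frac{\mathcal L^{\bar\alpha}\chi}{\chi}\,dr\Big)$$
until $X$ leaves $(-R-1,R+1)$, and $D_t=0$ afterwards.

This is a $\mathbb P^{\bar\alpha}$-martingale. It and its volatility are bounded by $C|D_0|$, and the volatility vanishes when $|X_t|\le R$. For small $|D_0|$, the process $Y=V+D$ thus satisfies (3) with $\alpha=\bar\alpha$.

At time $T-s_0$, either $D=0$ and we continue with $\bar\alpha$, or $Y$ lies in the ellipse and we continue as in Appendix B. So $V(T,x)+D_0\in\mathcal V(T,x)$ for all small $D_0$. ∎

### C.2 Proof of Theorem 3.2

For a process $f$, put
$$\|f\|=\sup_{\tilde\alpha,\,t}\ \operatorname{ess\,sup}\ \mathbb E^{\tilde\alpha}_t\int_t^T|f_r|\,dr,$$
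where $\tilde\alpha$ ranges over all pairs of controls. The constants below do not depend on $x$ or on small $T$.

By Lemma A.2(iii), for small $T$ we have $|\phi_a|\geq c$. Moreover $\phi_b$ and $\mathcal L^{\tilde\alpha}\phi_b$ are bounded, and $|\nabla\phi_b|\geq c$ where $|\phi_b|\le c$. Itô's formula for $\eta\Psi(\phi_b/\eta)$, with $\Psi$ as in Appendix B and $\eta$ a positive constant, gives
$$\|\mathbf 1_{|\phi_b|<\eta}\|\le C\eta.\tag{15}$$

Let $\alpha$ be any equilibrium, with $(Y,Z)$ given by Lemma A.1. Put
$$D^i=Y^i-V^i,\qquad U^i=Z^i-\nabla V^i,\qquad m_i=\|\alpha^i-\bar\alpha^i\|.$$
If Player $i$ uses a control $\hat\alpha$ against $\alpha^j$, his conditional gain is
$$V^i+\mathbb E_t\int_t^T\big[(\hat\alpha-\bar\alpha^i)\phi_i+(\alpha^j-\bar\alpha^j)\partial_jV^i\big]dr,$$
with the expectation taken under the corresponding measure. The first term of the integrand is non-positive and vanishes for $\hat\alpha=\bar\alpha^i$. Hence $|D^i|\le Cm_j$.

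By (3), the drift of $D^i$ under any $\mathbb P^{\tilde\alpha}$ is bounded by $C(|U^i|+|\alpha^j-\bar\alpha^j|)$. Itô's formula for $(D^i)^2$ and Young's inequality then give $\big\||U^i|^2\big\|\le Cm_j^2$.

If $\alpha^i\ne\bar\alpha^i$, then (3) forces $|\phi_i|\le|e_i||U^i|$. With (15), this gives for every $\eta>0$
$$m_a\le Cm_b^2,\qquad m_b\le C\eta+C\eta^{-2}m_a^2.$$
Optimising in $\eta$ yields $m_b\le Cm_a^{2/3}\le Cm_b^{4/3}$. Since $m_b\le2T$, we get $m_a=m_b=0$ for small $T$. ∎

## Appendix D. Proof of Theorem 4.1

**Step 1: The reference equilibrium.** Let $v(s,y)=\mathbb E[\xi_s]$, where $d\xi=-m\operatorname{sgn}(\xi)dt+dW$ and $\xi_0=y$. This function is odd in $y$. The drift is non-increasing, so the flow is monotone and contracting, and $0\le\partial_yv\le1$.

For $y>0$, the function $\partial_yv$ solves a heat equation with drift $-m$ and initial value one. It is therefore at least the probability that $\xi$ stays positive up to time $s$. So when $s\le T$ and $|y|/\sqrt s$ lies in a compact subset of $(0,\infty)$, we have $\partial_yv\geq c$ and $c\sqrt s\le|v|\le C\sqrt s$.

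Define $\bar v$ by $\partial_y\bar v=2v$ and $\bar v(s,0)=\int_0^s\partial_yv(r,0)\,dr$. Then $\partial_s\bar v=\frac12\partial_{yy}\bar v-m|\partial_y\bar v|$. So $V^i=Av(s,x_j)-\bar v(s,x_i)$ satisfies Lemma A.2(i) with $\bar\alpha^i=-\operatorname{sgn}x_i$, and
$$\phi_i=-2m\,v(s,x_i),\qquad E_i:=\partial_jV^i=mA\,\partial_yv(s,x_j).$$

**Step 2: The size of the rewards.** Let $\sigma_i=\operatorname{sgn}x_i$. Take a closed disc with centre $x/\sqrt T$ and radius $r$ which does not meet the axes. Set
$$F(s,y)=r^2-\Big|\frac y{\sqrt s}-\frac x{\sqrt T}\Big|^2,\qquad\rho=\varepsilon As\,F^2.$$
Let $\tau$ be the first time at which $F(T-t,X_t)=0$, capped at $T$. Where $F>0$,
$$c\sqrt s\le|\phi_i|\le C\sqrt s,\qquad cA\le E_i\le mA,\qquad|\nabla\rho|\le C\varepsilon AF\sqrt s,$$
$$\mathcal L^\alpha\rho=\varepsilon A\big(4r^2+O(F)\big).$$
In particular there is $F_0>0$, independent of $\varepsilon$ and $A$, such that $\mathcal L^\alpha\rho\geq0$ when $F\le F_0$.

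We define a process $R$ of finite variation, with $R_0=1$, which alternates between two modes:
$$dR=-\frac{\kappa A}\rho\,dt\quad\text{(active)},\qquad dR=-R\,\frac{\mathcal L^{\bar\alpha}\rho}\rho\,dt\quad\text{(passive)}.$$
Here $\kappa>0$ is a constant with $2\kappa A\le E_i$. Put $\Pi=\varepsilon ARF$ and fix a small constant $c_1>0$. For large $A$ we have $\Pi_0>c_1$, and we start in the active mode. We become passive when $\Pi$ falls to $c_1/2$, and active again when it reaches $c_1$.

By continuity, switches do not accumulate before $\tau$, and $R$ stays positive. It can increase only in the passive mode with $F>F_0$. Then $R\le c_1/(\varepsilon AF_0)$, which is less than one for large $A$. Hence $0<R\le1$.

Set $P=R\rho$ and apply Lemma A.3, from $t_1=0$, to
$$Y^i=V^i+\sigma_jP(2+\theta_i).$$
Both players are steered in the active mode, and neither in the passive mode. Condition (S1) follows from $P\le\rho$.

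**Step 3: Verification.** In the passive mode, $P$ is a local martingale, so $\mu=0$. Also $|e_i\cdot Z^i-\phi_i|\le C\Pi\sqrt s<|\phi_i|$ if $c_1$ is small. So (S2) and (S3) hold.

In the active mode, choose the desired actions by
$$\sigma_j\alpha^{j\circ}=-1+\frac{2\kappa A(1+\theta_i)}{E_i}\in[-1,1].$$
Since $\Pi\geq c_1/2$, we have $|\zeta_i^\pm|+R|\nabla\rho|\le C\Pi\sqrt s$. Moreover $\Pi^2s/P=\varepsilon AR\le\varepsilon A$. By (4), both $P\gamma_i^2$ and the covariation rate of $P$ and $\theta_i$ are at most $C_\delta\varepsilon A$ in absolute value.

Using $\sigma_j\mathcal L^\alpha V^i=(\sigma_j\alpha^j+1)E_i+O(1)$, we obtain
$$\begin{aligned}P\mu_i&=(2+\theta_i)\kappa A-(\sigma_j\alpha^j+1)E_i+O(1+C_\delta\varepsilon A)\\&=-\kappa A\theta_i-\sigma_j(\alpha^j-\alpha^{j\circ})E_i+O(1+C_\delta\varepsilon A).\end{aligned}$$
By (5), on the unit circle,
$$P\Big(2\theta\cdot\mu+m^2\sum_i\gamma_i^2\Big)\le-2\kappa A+CA\sqrt\delta+C_\delta\varepsilon A+C.$$
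This is negative if we take $\delta$ small, then $\varepsilon$ small, then $A$ large.

As $\theta_0$ ranges over the unit disc, $Y_0$ ranges over a disc of radius $P_0=\varepsilon Tr^4A$. If $\sigma_a=\sigma_b=1$, then $Y^i_0\geq V^i(T,x)+P_0$ for both players. ∎

## Appendix E. Proof of Theorem 4.2

**Step 1: Setting.** Call a player *active* when he uses $\lambda_+$ and *passive* when he uses $\lambda_-$. His *increment* at a state is the change in his continuation gain caused by one more order of his own. By Dynkin's formula, a Markov profile is an equilibrium if each player is active where his increment is positive and passive where it is negative.

Suppose that actions are prescribed on some set of times and states. The fixed point argument of Lemma A.2, with the weak-\* topology in time at each state, gives a Markov profile that satisfies this sign rule everywhere else. If the prescription is symmetric, we may run the argument among symmetric profiles.

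Put $\Lambda=\lambda_+-\lambda_->\lambda_+/2$. Choose $\omega<2$ and a compact interval $\mathcal J\subset(1,2)$ of positive length such that
$$\ell<\omega\Lambda/\lambda_+\quad\text{and}\quad\ell+\omega<3\qquad\text{for all }\ell\in\mathcal J.$$
Define $s_n$ by $n\lambda_+\Lambda s_n^2/2=\omega$. We first work with remaining times $s\le s_n$ and with volumes $(n+k,n+l)$, labelled $z=(k,l)\in\mathbb N^2$. Here $o(1)$ refers to $n\to\infty$.

After multiplication by $K$ and up to a constant, the terminal gain of Player $a$ is $nl+kl-\ell k-Qk(k-1)$. For any Markov profile, his continuation gain is therefore
$$V^a(s,z)=nl+n\lambda_-s+\pi(s,z)+kl-\ell k-Qk(k-1)+O\big(s(1+k+l)\big),\tag{16}$$
where $\pi(s,z)=n\,\mathbb E_z\int(\lambda^b-\lambda_-)\,dr$, the integral running over the remaining time. Note that $0\le\pi\le n\Lambda s=O(\sqrt n)$. His increment is
$$l-2Qk-\ell+\pi(s,k+1,l)-\pi(s,k,l)+o(1)(1+k+l).\tag{17}$$

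The expected time spent at a given successor of $z$ is at most $\lambda_+s^2/2$. The expected time spent two or more orders away is $O(s^3)$. This gives two bounds:

- (P) If $b$ is passive at $z$ and at all but $\iota$ of its two successors, then $\pi(s,z)\le\iota\omega+o(1)$.
- (A) If $b$ is active at $(k,l)$ and $(k+1,l)$, then $\pi(s,k,l)\geq n\Lambda s-\omega-o(1)$.

**Step 2: States other than $(0,0)$.** Prescribe that Player $a$ is
$$\text{passive on }\{l\le2k+1,\ k\le2l\}\cup\{(k,0):k\geq2\},\qquad\text{active on }\{(0,l):l\geq2\}.$$
Prescribe the mirror image for Player $b$, and complete this to a symmetric profile as in Step 1. We check with (17) that, for large $n$, the prescribed actions obey the sign rule at every $z\neq(0,0)$. Each bound below holds up to the error term in (17), and dominates it.

- If $l\le2k+1$ and $k<2l$, bound (P) applies at $(k+1,l)$ with $\iota=0$. The increment is at most $1-\ell-2(Q-1)k<0$.
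- If $k=2l\geq2$, it applies at $(k+1,l)$ with $\iota=1$. The increment is at most $-3l-\ell+\omega<0$.
- At $(k,0)$ with $k\geq2$, bound (A) shows that the increment is at most $-2Qk-\ell+\omega<0$.
- At $(0,l)$ with $l\geq2$, bound (P) applies at $(0,l)$, with $\iota=0$ for $l=2$ and $\iota=1$ for $l\geq3$. The increment is at least $2-\ell>0$ and $l-\ell-\omega>0$ respectively.

**Step 3: The state $(0,0)$.** This state cannot be reached from the others, so we may redefine the actions there. Let
$$L(s)=V^a(s,1,0)=V^b(s,0,1),\qquad F(s)=V^a(s,0,1)=V^b(s,1,0)$$
be the gains of the player who sends the next order and of his opponent. Player $b$ is passive at $(1,0)$. So (16) and the backward equation at this state give
$$F-L=n+O(\sqrt n),\qquad L'=\lambda_-n+O(\sqrt n)<\lambda_+(F-L).\tag{18}$$

At $(0,0)$, let Player $b$ be passive and let Player $a$ respond optimally. Their gains $U^a,U^b$ start from zero and satisfy
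$$(U^a)'=\lambda^a(L-U^a)+\lambda_-(F-U^a),\qquad(U^b)'=\lambda^a(F-U^b)+\lambda_-(L-U^b).$$
Hence
$$(U^b-U^a)'=(\lambda^a-\lambda_-)(F-L)-(\lambda^a+\lambda_-)(U^b-U^a),\tag{19}$$
and so $U^b\geq U^a$.

The increment of Player $b$ is $L-U^b$, which starts at $-\ell$. Whenever it is positive, so is $L-U^a$, and Player $a$ is active. Then $(L-U^b)'\le L'-\lambda_+(F-L)<0$ by (18). So this increment never becomes positive, and being passive is optimal for Player $b$.

Player $a$ is free to be active at $(1,0)$, and Player $b$ is active at $(2,0)$. Thus (16) gives
$$L\geq n\lambda_-s+n\lambda_+\Lambda s^2/2-\ell-o(1).$$
From $(0,0)$, the only successor at which Player $b$ can exceed $\lambda_-$ is $(0,1)$, and it is reached at rate $\lambda_-$. So
$$U^a\le n\lambda_-s+n\lambda_-\Lambda s^2/2+o(1).$$
Therefore
$$L-U^a\geq\frac{\omega\Lambda}{\lambda_+}\Big(\frac s{s_n}\Big)^2-\ell-o(1).$$
Player $a$ is thus active on $[\kappa s_n,s_n]$ for some fixed $\kappa<1$. By (18) and (19), $U^b(s_n)-U^a(s_n)\geq c\sqrt n$.

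**Step 4: Conclusion.** Exchanging the players gives a second profile satisfying the sign rule, with $U^a$ and $U^b$ interchanged. By Step 1, both profiles extend to all volumes and all remaining times $s\le h$. The extension does not change the gains already computed, because volumes only increase.

Since $\lambda_->0$, the process stays at $(n,n)$ throughout the last $s_n$ units of time with positive probability, from any initial volumes at most $n$. The two equilibria are therefore distinct. Their continuation costs at $(n,n)$, with remaining time $s_n$, differ by at least $c\sqrt n/K$. ∎
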